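# Recommendations under Attraction, Aversion, and Social Influence: An Approximation Scheme for Box Catalogs and Hardness for All Others

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A recommender that changes its users' interests must plan for the spread of those changes through the social network. Lu, Ioannidis, Bhagat, and Lakshmanan (KDD 2014) express this task as a quadratic program. When the catalog fills the unit sphere, they solve it to within 4/7 of the range of the welfare. We determine the catalogs for which this error can be made arbitrarily small.

If the items are the vertices of a rectangular box with rational data, we give a fully polynomial approximation scheme. It applies to every network, every mix of attraction and aversion, and every fixed probability $\beta<1$ of social behavior. For every other compact catalog, including the sphere in dimension at least two, some constant error is NP-hard to attain at every fixed rational $\beta\in(0,1)$. Hardness holds even under uniform aversion dominance, a case previously stated to be convex, provided that inherent interests have positive weight and a user's total influence may exceed $1/\beta^2$ by a fixed margin. Up to $1/\beta^2$, that case is indeed convex.

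**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

**Keywords:** Recommender Systems; Aversion; Approximation Schemes; Hardness of Approximation

## 1. INTRODUCTION

What people are shown affects what they want to see next. Some warm to a topic through repetition, others tire of it, and both kinds pass their tastes on to their friends. Lu et al. [10] model these effects and show that steady-state welfare is a quadratic function of the average item shown to each user. They take the catalog to be so large that its convex hull is the unit ball. A semidefinite program (SDP) then gives a strategy that loses, in expectation, at most a fraction $\pi/2-1<4/7$ of the welfare range.

In all of their experiments the loss was zero, and they ask how widely this holds. They also regard the large catalog as essential for tractability. This raises the question of which catalogs allow the loss to be made as small as one likes.

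The question is difficult in both directions. Mixed behavior gives a quadratic form that is indefinite and has coefficients of both signs, so neither convexity nor submodularity applies directly. On the other hand, a reduction cannot choose those coefficients. They arise from copying interests along a network, and even an aversive user passes on what she hears with a positive sign.

Our contributions are as follows:

- We give a fully polynomial approximation scheme, for fixed $\beta<1$, when the catalog is the vertex set of a rational box. The network and the behaviors are arbitrary. This covers two-item catalogs, catalogs of all combinations of binary features, and the one-dimensional case of [10], where the SDP can be inexact (Section 4).
- We prove that for **every** other compact catalog, some constant error is NP-hard to attain. The constant depends on the catalog and the fixed model parameters. In particular, unless P = NP, the guarantee of [10] cannot be improved to an approximation scheme in any dimension $d\ge2$ (Section 5).
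- We locate the boundary of tractability under uniform aversion dominance, which is stated to be convex in [10, Section 4.3]. It is convex if no user has total influence above $1/\beta^2$. Under any larger bound, with positive weight on inherent interests, it is hard for every catalog that is not a box (Sections 5 and 6).

Thus the shape of the catalog, and not its size, decides whether an approximation scheme exists. The $2^d$ vertices of a cube are easy, while for $d\geq 2$ deleting one of them makes the problem hard.

## 2. RELATED WORK

The guarantee in [10] rests on the SDP analysis of Nesterov and Ye [17]. Its exactness result for attraction dominance uses Zhang [18] and requires nonnegative inherent interests. Mariano and Frasca [11] study a related control model and give spectral conditions for its quadratic cost to be positive definite. Our algorithm needs no sign or definiteness condition, and our lower bound shows that beyond the convex regime the obstacle is computational.

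Submodular functions of ordered variables can be minimized efficiently after discretization [2, 5]. Burer et al. [3] study SDP relaxations of the quadratic case. We borrow from Bach [2] the idea of optimizing over one-dimensional distributions and rounding them at a common quantile. The comparison of sums with comonotone sums in convex order comes from risk theory [4]. What we add is a way to handle the equations of interest propagation, which tie the variables together so that the feasible set need not be a lattice.

Maximizing weighted inner products is hard when the weights can be chosen freely. Examples are kernel clustering [9] and vector Max-Cut, which is NP-hard in dimension three [6] and APX-hard in every fixed dimension [14]. Thapper and Živný [16] classify finite-valued constraint languages. These results do not settle our problem, whose domain is continuous and whose weights must come from a cascade.

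Our gadgets share the spirit of perturbative gadgets for local Hamiltonians [8]. The study of projections that preserve an order [12] suggested examining the nearest-point map of the catalog. Our hardness proof turns the Jacobians of that map into arbitrary interactions.

## 3. PROBLEM FORMULATION

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The expression $a\pm\varepsilon$ denotes a number within $\varepsilon$ of $a$.

### 3.1 Steady-State Welfare

We use the model of [10]. With probability $\beta<1$, user $i\in[n]$ copies the interest of a user $j$ drawn with probability $P_{ij}$. The matrix $P$ is stochastic and ergodic. Otherwise she follows her inherent interest, attraction, or aversion, with probabilities $\alpha_i,\gamma_i,\delta_i$ that sum to one. Put

$$B=\beta P,\qquad s_i=(1-\beta)(\gamma_i-\delta_i),\qquad A=\operatorname{diag}((1-\beta)\alpha_i).$$

Let the rows of $\bar U^0\in\mathbb R^{n\times d}$ be the mean inherent interests, and let $b_i$ be the rows of $b=(I-B)^{-1}A\bar U^0$. A *strategy* $V=(v_i)_{i\in[n]}$ specifies the mean item shown to each user. By [10, Theorem 1], its welfare is

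$$G(V)=\sum_i\langle b_i+u_i,v_i\rangle,\qquad\text{where}\quad u_i=s_iv_i+m_i,\quad m_i=\sum_jB_{ij}u_j. \tag{1}$$

Here $u_i$ is the part of user $i$'s interest caused by recommendations, and $m_i$ is the part of $u_i$ that arrives through the network. The matrix $R=(I-B)^{-1}$ is nonnegative, has diagonal entries at least 1, and has row sums $1/(1-\beta)$. The quadratic part of $G$ is $\sum_{ij}R_{ij}s_j\langle v_i,v_j\rangle$.

We say that $i$ *follows* $j$ if $P_{ij}>0$. The *total influence* of $j$ is the column sum $\sum_iP_{ij}$. *Uniform aversion dominance* means that all users have the same parameters $(\alpha,\gamma,\delta)$, with $\gamma<\delta$.

### 3.2 Catalogs and Objective

A catalog is a nonempty compact set $C$ of unit vectors in $\mathbb R^d$. Each $v_i$ ranges over $K=\operatorname{conv}(C)$. Let $G^*$ and $G_*$ be the maximum and minimum of $G$ on $K^n$. As in [10, Theorem 3], a strategy has *relative error* at most $\varepsilon$ if

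$$G^*-G(V)\le\varepsilon\,(G^*-G_*).$$

We call $K$ a *box* if, for some $c$ and some pairwise orthogonal vectors $e_1,\dots,e_k$,

$$K=\Big\{c+\sum_{l=1}^k x_le_l:\ x\in[-1,1]^k\Big\}. \tag{2}$$

## 4. NEAR-OPTIMAL RECOMMENDATIONS FOR BOXES

**THEOREM 1.** *Suppose that $K$ is a box given in the form (2), and that all data are rational. For every network and all behavior probabilities, a strategy of relative error at most $\varepsilon$ can be computed deterministically in time polynomial in the input length, $1/\varepsilon$, and $1/(1-\beta)$.*

We first reduce to one feature. We then relax each user's state to a distribution and show that the relaxation loses almost nothing.

### 4.1 Reduction to One Feature

Substitute $v_i=c+\sum_lx_{il}e_l$ in (1). By orthogonality, $G$ becomes a constant plus $k$ functions of disjoint sets of variables. Each has the form (1) with scalar $v_i\in[-1,1]$, after changing $b$ and rescaling $s$. Their ranges add, so it suffices to attain relative error $\varepsilon$ in each.

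Consider one scalar problem. If all $s_i$ vanish, it is linear. Otherwise, scale the objective so that $\max_i|s_i|=1$. If $|s_i|=1$, then restricting $G$ to the $i$th coordinate axis gives a quadratic on $[-1,1]$ whose leading coefficient has absolute value $R_{ii}\ge1$. Hence $G^*-G_*\ge1$, and additive error $\varepsilon$ suffices.

### 4.2 LP Relaxation

All random variables in this section have finite support. Write $X^\uparrow:(0,1)\to\mathbb R$ for the left-continuous nondecreasing quantile function of $X$, and give $(0,1)$ the uniform measure. Write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$. We use three standard facts.

- **(F1)** If $|X-Y|\le a$ always, then $|X^\uparrow-Y^\uparrow|\le a$. For any $X,Y$, we have $\mathbb E[XY]\le\mathbb E[X^\uparrow Y^\uparrow]$.
- **(F2)** For $t\in[0,1]$,
$$\int_{1-t}^1X^\uparrow=\max\{\mathbb E[X\phi]:0\le\phi\le1,\ \mathbb E\phi=t\}=\min_{a}\{ta+\mathbb E(X-a)_+\}.$$
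- **(F3)** If $X\preceq Y$, the two can be coupled so that $\mathbb E[Y\mid X]=X$ (Strassen [15]).

Set $h=1/\lceil 2n/(\varepsilon(1-\beta))\rceil$ and $M=\lceil1/(1-\beta)\rceil$. Define the grids $\mathcal V=h\mathbb Z\cap[-1,1]$ and $\mathcal M=h\mathbb Z\cap[-M,M]$.

For each user, the relaxation chooses the law $\pi_i$ of a pair $(\mathsf v_i,\mathsf m_i)\in\mathcal V\times\mathcal M$. Put

$$\mathsf u_i=\mathsf m_i+s_i\mathsf v_i,\qquad \mathsf w_i=\sum_jB_{ij}\mathsf u_j^\uparrow .$$

Thus $\mathsf w_i$ is what user $i$ would hear if the interests of everyone she follows rose and fell together. It is nondecreasing, and $|\mathsf w_i|\le\beta(M+1)\le M$. The relaxation is

$$\begin{aligned}
\text{Max.: }\ &\sum_i\mathbb E[\mathsf v_i(b_i+\mathsf u_i)]\\
\text{subj. to: }\ &\mathbb E\mathsf m_i=\mathbb E\mathsf w_i,\quad \mathbb E(\mathsf m_i-a)_+\le\mathbb E(\mathsf w_i-a)_+\qquad(i\in[n],\ a\in\mathcal M).
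\end{aligned}\tag{3}$$

**LEMMA 1.** *Problem (3) is a linear program of polynomial size after adding auxiliary variables. Its value is at least $G^*-nh$. Moreover, increasing some $\mathsf u_j$ in the order $\preceq$ preserves every $\mathbb E\mathsf w_i$ and decreases no $\mathbb E(\mathsf w_i-a)_+$.*

PROOF. Since $\mathsf w_i$ is nondecreasing,

$$\mathbb E(\mathsf w_i-a)_+=\max_{t\in[0,1]}\Big\{\sum_jB_{ij}\int_{1-t}^1\mathsf u_j^\uparrow-ta\Big\}.$$

The last claim follows from the minimum formula in (F2). By the maximum formula, the inequality in (3) for $(i,a)$ holds exactly when there are $t\in[0,1]$ and measures $0\le\nu_j\le\pi_j$, each of mass $t$, such that

$$\mathbb E(\mathsf m_i-a)_+\le\sum_jB_{ij}\int\mathsf u_j\,d\nu_j-ta.$$

These conditions are linear in $(\pi,\nu,t)$. The objective and the equalities are also linear.

For the value, take an optimal strategy $v^*$ and its vector $m^*$ from (1). Note that $|m_i^*|\le M$. Round $v_i^*$ and $m_i^*$ independently and without bias to adjacent grid points. Then $\mathbb E\mathsf w_i=m_i^*$. For $a\in\mathcal M$, the function $(x-a)_+$ is affine on each grid cell, so Jensen's inequality gives

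$$\mathbb E(\mathsf m_i-a)_+=(m_i^*-a)_+\le\mathbb E(\mathsf w_i-a)_+.$$

This solution is feasible and has value $G^*+\sum_is_i\operatorname{Var}(\mathsf v_i)\ge G^*-nh$. □

The relaxation allows $\mathsf m_i$ to be less spread out than $\mathsf w_i$. The next lemma shows that a tie-breaking rule removes this slack.

**LEMMA 2.** *Among the optimal solutions of (3), choose one that maximizes $\sum_i\mathbb E\mathsf m_i^2$. Then:*

*(a) $|\mathsf m_i^\uparrow-\mathsf w_i|\le h$ for every $i$.*

*(b) If $s_i\ge0$, then $(\mathsf v_i^\uparrow,\mathsf m_i^\uparrow)$ has law $\pi_i$.*

PROOF. (a) Let $\hat{\mathsf w}_i$ be the unbiased rounding of $\mathsf w_i$ to adjacent points of $\mathcal M$. Rounding preserves the mean and each $\mathbb E(\mathsf w_i-a)_+$ with $a\in\mathcal M$. On $\mathcal M$, every convex function is an affine function plus a nonnegative combination of the functions $(x-a)_+$. The constraints therefore give $\mathsf m_i\preceq\hat{\mathsf w}_i$.

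By (F3), we can draw $\mathsf m'$ with the law of $\hat{\mathsf w}_i$ so that $\mathbb E[\mathsf m'\mid\mathsf m_i]=\mathsf m_i$. Draw it independently of $\mathsf v_i$ given $\mathsf m_i$, and replace $\pi_i$ by the law of $(\mathsf v_i,\mathsf m')$.

The objective is unchanged, and $\mathsf u_i$ increases in the order $\preceq$. By Lemma 1, no right-hand side in (3) decreases, and the means are preserved. The new left-hand sides for user $i$ equal her old right-hand sides, so the new solution is feasible. The tie-breaking objective has grown by $\mathbb E(\mathsf m'-\mathsf m_i)^2$, which must therefore vanish. Thus $\mathsf m_i$ has the law of $\hat{\mathsf w}_i$, and (F1) gives (a).

(b) Suppose that the support of $\pi_i$ contains $(v,m')$ and $(v',m)$ with $v<v'$ and $m<m'$. Move a small equal mass from these points to $(v,m)$ and $(v',m')$. Both marginals are preserved, and the objective strictly increases.

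Since $s_i\ge0$, the two new values of $\mathsf u_i$ enclose the two old ones and have the same sum. So $\mathsf u_i$ increases in the order $\preceq$, and the solution stays feasible. This contradicts optimality. Hence the support is totally ordered coordinatewise, which gives (b). □

### 4.3 Approximation Algorithm

> **Algorithm 1: Recommendation for one feature**
>
> 1. Solve (3), breaking ties as in Lemma 2 with a second linear program.
> 2. For $\omega\in(0,1)$, set
> $$v_i(\omega)=\begin{cases}\mathsf v_i^\uparrow(\omega),&s_i\ge0,\\ \big(\mathsf u_i^\uparrow(\omega)-\mathsf m_i^\uparrow(\omega)\big)/s_i,&s_i<0.\end{cases}$$
> 3. Return the best of the strategies $v(\omega)$.

For an aversive user, the algorithm sorts her *interest* and then infers the recommendation that produces it. That recommendation need not be monotone in $\omega$.

PROOF OF THEOREM 1. The map $v(\omega)$ is a step function with polynomially many steps, so the running time is polynomial. Since $|\mathsf u_i-\mathsf m_i|\le|s_i|$, (F1) gives $|v_i(\omega)|\le1$. We claim that every user satisfies

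$$\mathsf u_i^\uparrow=\mathsf m_i^\uparrow+s_iv_i(\cdot),\qquad \int_0^1 v_i(\omega)\big(b_i+\mathsf u_i^\uparrow(\omega)\big)\,d\omega\ \ge\ \mathbb E[\mathsf v_i(b_i+\mathsf u_i)]. \tag{4}$$

For $s_i\ge0$, both statements follow from Lemma 2(b). For $s_i<0$, the identity holds by definition. Also,

$$\mathbb E[\mathsf v_i(b_i+\mathsf u_i)]=\frac1{|s_i|}\mathbb E[(\mathsf m_i-\mathsf u_i)(b_i+\mathsf u_i)].$$

Given the laws of $\mathsf m_i$ and $\mathsf u_i$, this depends on their coupling only through $\mathbb E[\mathsf m_i\mathsf u_i]$, which has a positive coefficient. So (F1) gives the inequality.

By (4) and Lemma 2(a), the vector $\mathsf u^\uparrow(\omega)$ satisfies the equations in (1) for the strategy $v(\omega)$, up to an error of at most $h$ in each equation. It is therefore within $h/(1-\beta)$ of their solution in each coordinate. Summing (4) and using Lemma 1,

$$\int_0^1G(v(\omega))\,d\omega\ge G^*-nh-\frac{nh}{1-\beta}\ge G^*-\varepsilon.\qquad\square$$

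## 5. HARDNESS FOR ALL OTHER CATALOGS

**THEOREM 2.** *Fix a nonempty compact convex set $K\subset\mathbb R^d$ that is not a box. Fix a rational $\beta\in(0,1)$, rational behavior probabilities with $\alpha>0$ and $\gamma<\delta$, and any $\kappa>1/\beta^2$. There is $\varepsilon>0$, depending on these choices, such that estimating $G^*$ within $\varepsilon(G^*-G_*)$ is NP-hard. This holds on instances in which all users have parameters $(\alpha,\gamma,\delta)$, the matrix $P$ is ergodic with zero diagonal, and every total influence is at most $\kappa$.*

In particular, finding a strategy of relative error $\varepsilon$ is NP-hard. We reduce from Max-Cut on cubic graphs. There is $\varepsilon_0>0$ such that it is NP-hard to estimate the maximum cut $\operatorname{mc}(H)$ of an $N$-vertex cubic graph $H$ within $\varepsilon_0N$ [1].

Each vertex of $H$ will become a *switch*, a small network with more than one optimum. Each edge will become a *connector* that rewards two switches for disagreeing. The catalog's geometry supplies the connectors, and the condition $\beta^2\kappa>1$ supplies the switches.

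We repeatedly use the envelope theorem. If $f(x,y)$ and its gradient in $y$ are continuous, and $f(\cdot,y_0)$ has a unique maximizer $x_0$ on a compact set, then $\max_xf(x,y)$ is differentiable at $y_0$ with gradient $\nabla_yf(x_0,y_0)$.

### 5.1 Normalization

Dividing $G$ by $(1-\beta)(\delta-\gamma)$, we take $s_i=-1$. Since $\alpha>0$, every linear term $b$ arises from some $\bar U^0$, so we may choose $b$ freely.

Call a convex body *decomposable* if it is the sum of two convex sets lying in complementary nonzero orthogonal subspaces. Let $c$ be a point of $K$ of largest norm. Then

$$\langle c,z\rangle\le-\tfrac12\|z\|^2\qquad\text{for all }z\in K-c. \tag{5}$$

Decompose $K-c$ within its span as far as possible. Since $K$ is not a box, some factor $L$ is indecomposable and has dimension $k\ge2$. Thus $K-c=L+L'$, where $L'$ is orthogonal to $L$ and both contain $0$.

Until Section 5.5 we identify the span of $L$ with $\mathbb R^k$ and take $v_i\in L$. We also work with *partial networks*. These are acyclic, have real data, and have row sums of $P$ at most 1. Their welfare is still defined by (1).

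### 5.2 Geometry of the Catalog

Let $\Pi:\mathbb R^k\to L$ be the nearest-point map. It is 1-Lipschitz, and it is the gradient of the convex function $\frac12\|x\|^2-\frac12\operatorname{dist}(x,L)^2$. So it is differentiable almost everywhere, and each of its Jacobians is symmetric with eigenvalues in $[0,1]$. Let $\mathcal J$ be the set of these Jacobians. Interior points of $L$ show that $I\in\mathcal J$.

**LEMMA 3.** *Let $\mathcal S$ be the closed convex cone generated by all finite products of the matrices $J/2$ and $I-J/2$, for $J\in\mathcal J$. Then $\mathcal S=\mathbb R^{k\times k}$.*

PROOF. We first show that only scalar matrices commute with all of $\mathcal J$. If $X$ does, so does $X^T$, and we may treat symmetric and antisymmetric $X$ separately.

Suppose that $X$ is symmetric and not scalar. It has a spectral projection $E\ne0,I$ that commutes with $\mathcal J$. Then $EJ(I-E)=0$ for every Jacobian, so the Lipschitz map $E\Pi(x)$ depends only on $Ex$. Likewise, $(I-E)\Pi(x)$ depends only on $(I-E)x$. Hence $L=\Pi(\mathbb R^k)=EL+(I-E)L$, contradicting indecomposability.

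Suppose that $X$ is antisymmetric. Convolve $\Pi$ with a smooth, compactly supported probability density. The result $\tilde\Pi$ is a smooth bounded gradient whose Jacobians commute with $X$. Its second derivative at any point is a symmetric trilinear form $\tau$, and differentiating the commutation relation gives $\tau(Xx,y,z)=-\tau(x,Xy,z)$. Applying this three times,

$$\tau(Xx,y,z)=-\tau(x,Xy,z)=\tau(x,y,Xz)=-\tau(Xx,y,z).$$

So $\tau(Xx,\cdot,\cdot)=0$. The function $\langle Xx,\tilde\Pi(\cdot)\rangle$ is therefore affine, and being bounded, it is constant. Letting the density concentrate shows that $\langle Xx,\cdot\rangle$ is constant on $L$. Since $L$ has interior, $X=0$.

A unital algebra of real matrices that is closed under transposition equals its double commutant. Hence $\mathcal J$ generates the algebra $\mathbb R^{k\times k}$, and $\mathcal S-\mathcal S=\mathbb R^{k\times k}$.

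Next we show that $\mathcal S$ contains every spectral projection of every $J\in\mathcal J$. Let $\lambda$ be an eigenvalue of $J$. We seek integers $p,q\ge0$ for which $x^p(1-x/2)^q$ is uniquely maximized over the spectrum at $\lambda$. If $\lambda=0$, take $(p,q)=(0,1)$. Otherwise the real exponents $(\lambda,2-\lambda)$ work, so nearby rational exponents work, and we clear denominators. Normalized powers of $J^p(I-J/2)^q$ then converge to the projection $E$ for $\lambda$. The matrix $I-E$ is the sum of the other spectral projections, so it also lies in $\mathcal S$.

Since $k\ge2$, some two Jacobians do not commute, and so some two of their spectral projections $E,E'$ do not commute. Then $Y=EE'(I-E)$ is nonzero. The cone $\mathcal S$ is closed under products, so it contains both $Y$ and

$$E(I-E')(I-E)=-Y.$$

Thus $\mathcal S\cap(-\mathcal S)$ is a nonzero two-sided ideal of $\mathcal S-\mathcal S=\mathbb R^{k\times k}$. The only such ideal is the whole algebra. □

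For a box, every Jacobian is a nonnegative diagonal matrix in the axes of the box, and no negative product can arise.

### 5.3 Connectors

A *connector* is a partial network in which $P$ has row and column sums at most $1/2$, together with two inputs $x,y\in\mathbb R^k$. The inputs enter with weights $\lambda_i,\mu_i\ge0$:

$$m_i=\sum_jB_{ij}u_j+\lambda_ix+\mu_iy.$$

Let $W(x,y)$ be its maximum welfare. A quadratic form $\psi$ is *realizable* if some connector satisfies

$$W(x,y)=\text{affine}+\psi(x,y)+o(\|x\|^2+\|y\|^2)\qquad\text{as }(x,y)\to0.$$

As a maximum of affine functions, $W$ is convex, so realizable forms are positive semidefinite. They are closed under sums, by taking disjoint unions. They are also closed under exchanging the inputs and under multiplying either input by a nonnegative number.

**LEMMA 4.** *For every $T\in\mathbb R^{k\times k}$, some realizable form has mixed term $\langle y,Tx\rangle$.*

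PROOF. The attainable matrices $T$ form a convex cone, and a dense convex subset of $\mathbb R^{k\times k}$ is the whole space. By Lemma 3, it suffices to approximate each product $F_r\cdots F_1$ up to a positive factor. Here $F_i$ is $J_i/2$ (the *first type*) or $I-J_i/2$, and $J_i$ is the Jacobian of $\Pi$ at a point $f_i$. Appending the factor $I/2$ if necessary, assume that the number of factors of the first type is odd.

*Construction.* Arrange $x$, users $1,\dots,r$, and $y$ along a path. On each link, one end follows the other. Let user 1 follow $x$, and orient the remaining links from left to right by this rule: user $i$ has the same role on both of her links, follower or followed, exactly when $F_i$ is of the first type. Each such factor reverses the orientation, so user $r$ follows $y$.

Set $\lambda_1=\mu_r=1$ and all other input weights to zero. Give each link between users a small weight $\eta$ in $B$.

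*Optimality conditions.* Define $p_i,q_i$ by

$$p_i=v_i+q_i,\qquad q_i=\sum_jB_{ji}p_j.$$

The gradient of the welfare in $v_i$ is $b_i+u_i-p_i=b_i+m_i-q_i-2v_i$. For small $\eta$ the welfare is strictly concave in $V$, so its unique maximizer is characterized by

$$v_i=\Pi\big((b_i+m_i-q_i)/2\big). \tag{6}$$

The envelope theorem gives $\nabla_xW=p_1$ and $\nabla_yW=p_r$. To choose $b$, put $x=y=0$ and $v_i=\Pi(f_i)$, compute $m_i$ and $q_i$, and set $b_i=2f_i-m_i+q_i$. Then (6) holds at zero input, with $\Pi$ evaluated at $f_i$.

*Response to the inputs.* The right side of (6) is $O(\eta)$-Lipschitz in $V$, so the maximizer is Lipschitz in $(x,y)$. Its increments therefore satisfy the linearization of (6) up to $o(\|x\|+\|y\|)$. That linear system is invertible for small $\eta$, so the maximizer is differentiable at the origin. Writing dots for its differentials, $\dot v_i=\frac12J_i(\dot m_i-\dot q_i)$. Hence

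$$\dot u_i=(I-\tfrac12J_i)\dot m_i+\tfrac12J_i\dot q_i,\qquad \dot p_i=\tfrac12J_i\dot m_i+(I-\tfrac12J_i)\dot q_i. \tag{7}$$

In particular, $\nabla W$ is differentiable at the origin. The connector thus realizes a form whose mixed term has matrix $\partial p_r/\partial x$.

Across a link, the followed user's $\dot u$ enters the follower's $\dot m$, and the follower's $\dot p$ enters the followed user's $\dot q$. Each crossing contributes a factor $\eta$. The expansion of the solution of (7) in powers of $\eta$ is therefore a sum over walks on the path.

The unique shortest walk from user 1 to user $r$ has $r-1$ steps. On it, a user with equal roles maps $\dot m$ to $\dot p$, or $\dot q$ to $\dot u$, and so applies $J_i/2$. A user with different roles maps $\dot m$ to $\dot u$, or $\dot q$ to $\dot p$, and so applies $I-J_i/2$. Consequently,

$$\partial p_r/\partial x=\eta^{r-1}\big(F_r\cdots F_1+O(\eta)\big).\qquad\square$$

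A connector also adds terms that depend on one input alone. We make these terms independent of the interaction that we choose.

**LEMMA 5.** *There is a positive definite quadratic form $a$ on $\mathbb R^k$ such that $a(x)+a(y)-\theta x_ly_l$ is realizable for every coordinate $l\in[k]$ and every $\theta\in[0,1]$.*

PROOF. Take a realizable form with mixed term $-x_ly_l/2$, and add the same form with the inputs exchanged. This gives

$$\psi_l(x,y)=a_l(x)+a_l(y)-x_ly_l,$$

with $a_l$ positive semidefinite. Setting one input to zero realizes $a_l(x)$ and $a_l(y)$.

A single user with input $x$, and with $b/2$ in the interior of $L$, has $W=\|b+x\|^2/4$ near the origin. So $\|x\|^2$ and $\|y\|^2$ are realizable too. Put $a=\|\cdot\|^2+\sum_la_l$. The required form is $\theta\psi_l$ plus a nonnegative combination of these one-input forms. □

### 5.4 Switches and the Encoding of Cuts

**LEMMA 6.** *There is a partial network, with column sums below $\kappa$, in which some user's interest $u_i$ takes at least two values over the optimal strategies.*

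PROOF. Choose a rational $\kappa'$ with $1/\beta^2<\kappa'<\kappa$. Build layers $0,\dots,D$ with integer sizes $n_t=\kappa'n_{t-1}$. Each user in layer $t\ge1$ follows a uniformly random user in layer $t-1$. All column sums are at most $\kappa'$.

Since $v_i=\sum_jB_{ij}u_j-u_i$, the strategy and the interests determine each other linearly. The quadratic part of the welfare is

$$\Phi(V)=\sum_{ij}B_{ij}\langle u_i,u_j\rangle-\sum_i\|u_i\|^2. \tag{8}$$

Set $u_i=e/\sqrt{n_t}$ on layer $t$, for a unit vector $e$. Then $\Phi=\beta\sqrt{\kappa'}D-(D+1)$, which is positive for large $D$. So $\Phi$ is not concave.

Let $V^0$ be an interior strategy. The convex function

$$b\mapsto\max_V\{\Phi(V)+\langle b,V-V^0\rangle\}$$

tends to infinity with $\|b\|$. Choose $b$ to minimize it. If the maximizing $V$ were unique, the envelope theorem would give $V=V^0$. But a nonconcave quadratic has no interior maximum. So there are two optimal strategies, and their interest vectors differ at some user. □

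Call this network a *switch* and this user its *port*. Let $Z$ be the compact set of the port's interests under optimal strategies. The next lemma shows that weak couplings act only on optimal states, uniformly in the size of the graph.

**LEMMA 7.** *Let $X$ be a nonempty compact subset of a Euclidean space, and let $f(x)$ and $g(x,y)=g(y,x)$ be polynomials. Let $f$ attain its maximum $f^*$ over $X$ on the set $X^*$. For each $\varepsilon>0$, all sufficiently small $t>0$ satisfy the following for every cubic graph $H$ on $N$ vertices:*

$$\max_{X^N}\Big\{\sum_if(x_i)+t\sum_{ij\in H}g(x_i,x_j)\Big\}=Nf^*+t\Big(\max_{(X^*)^N}\sum_{ij\in H}g(x_i,x_j)\pm\varepsilon N\Big).$$

PROOF. The lower bound follows by restricting to $(X^*)^N$. For the upper bound, move each $x_i$ to a nearest point of $X^*$. The sum over edges changes by at most $\Lambda\sum_i\operatorname{dist}(x_i,X^*)$, where $\Lambda$ depends only on $g$ and $X$. It remains to show that

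$$f(x)+t\Lambda\operatorname{dist}(x,X^*)\le f^*+t\varepsilon\qquad(x\in X).$$

This is clear where $\Lambda\operatorname{dist}(x,X^*)\le\varepsilon$. Elsewhere, compactness keeps $f$ a fixed amount below $f^*$, so it holds for small $t$. □

**LEMMA 8.** *For every $\varepsilon>0$ there are constants $c_1$, $c_2>0$, and $\kappa''<\kappa$ with the following property. From a cubic graph $H$ on $N$ vertices, one can assemble in polynomial time a partial network on $O(N)$ users whose optimal welfare is*

$$c_1N+c_2\big(\operatorname{mc}(H)\pm\varepsilon N\big).$$

*The network has bounded degrees and column sums at most $\kappa''$. Its data come from a fixed finite set of real numbers.*

PROOF. Let $a$ be as in Lemma 5. Choose $o$ to minimize $\max_{x\in Z}a(x-o)$, and let $Z'\subseteq Z$ be the set where this maximum is attained. The maximum is positive, since $|Z|\ge2$. If $Z'$ were a single point, the envelope theorem would give a nonzero gradient in $o$. So $|Z'|\ge2$.

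Choose a coordinate $l$ that is not constant on $Z'$. Let its extreme values there be $\xi-\rho$ and $\xi+\rho$, and put

$$g(x,y)=a(x-o)+a(y-o)-\theta(x_l-\xi)(y_l-\xi).$$

The function $-\sum_{ij\in H}(x_{i,l}-\xi)(x_{j,l}-\xi)$ is affine in each $x_{i,l}$. Its maximum over $(Z')^N$ is therefore attained at the extreme values, and equals $\rho^2(2\operatorname{mc}(H)-3N/2)$. Apply Lemma 7 with $X=Z$, with $f=3a(\cdot-o)$, and with $\theta$ as the small parameter. For a suitable fixed $\theta>0$ and a constant $c_0$,

$$\max_{Z^N}\sum_{ij\in H}g(x_i,x_j)=c_0N+2\theta\rho^2\big(\operatorname{mc}(H)\pm\varepsilon N/2\big). \tag{9}$$

By Lemma 5, the quadratic part of $g$ is realized by a connector. Uniformly over bounded $x,y$, its value satisfies

$$W(tx,ty)=\ell_t(x,y)+t^2g(x,y)+o(t^2)\qquad(t\to0),$$

where $\ell_t$ is affine.

Place a switch at each vertex $i$ of $H$, and write $x_i$ for the interest of its port. Place a connector on each edge $ij$, with inputs $tx_i$ and $tx_j$. That is, a connector user with input weights $\lambda,\mu$ follows the two ports with probabilities $t\lambda/\beta$ and $t\mu/\beta$. The network is acyclic. For small $t$, its row sums are at most 1 and its column sums are at most some $\kappa''<\kappa$.

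No switch user follows a connector user. Hence $x_i$ is a linear function of the strategy $V_i$ of switch $i$ alone, and we can adjust that switch's linear term to cancel the linear parts of the incident functions $\ell_t$. Once all $V_i$ are fixed, the connectors are optimized separately. With $f$ denoting the welfare of an unadjusted switch, the optimal welfare is

$$\tfrac32N\ell_t(0,0)+\max_{V_1,\dots,V_N}\Big\{\sum_if(V_i)+t^2\sum_{ij\in H}g(x_i,x_j)\Big\}\pm o(t^2)N.$$

Apply Lemma 7 again, now with $X$ the strategy set of a switch, and use (9). For a sufficiently small fixed $t$, the claim follows with $c_2=2t^2\theta\rho^2$. □

### 5.5 Completing the Network

It remains to make $P$ stochastic and ergodic, restore the set $K$, and make the data rational. We use the following stability bound. If $B$ and $B'$ are nonnegative with row sums at most $\beta$, then

$$\|(I-B)^{-1}-(I-B')^{-1}\|_\infty\le\frac{\|B-B'\|_\infty}{(1-\beta)^2}, \tag{10}$$

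where $\|\cdot\|_\infty$ is the largest absolute row sum. With $b$ fixed, the welfare of every strategy therefore changes by $O(\|B-B'\|_\infty)$ per user.

PROOF OF THEOREM 2. Take the network of Lemma 8 with accuracy $\varepsilon_0/4$, and call its $n$ users *original*. Round its finitely many link weights down to rationals. By (10) and the degree bound, the resulting error can be made an arbitrarily small multiple of $N$.

*The matrix.* Fix an integer $\nu\ge3$ with $1+1/\nu<\kappa$, and add $\nu n$ *anchors*. Each original user spreads her missing probability uniformly over the anchors. Each anchor follows a uniformly random original user with a small rational probability $\zeta$, and otherwise follows a uniformly random other anchor.

The resulting matrix is stochastic with zero diagonal. Its column sums are at most $\max(\kappa''+\nu\zeta,\,1+1/\nu)$, which is at most $\kappa$ for small $\zeta$. Since the partial network is acyclic, every original user has a path to an anchor. So the matrix is irreducible for $\zeta>0$. It is aperiodic because the anchors contain cycles of lengths 2 and 3.

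*The linear term.* Use the variables $z_i=v_i-c\in L+L'$. For an original user, let $z_i'$ be the component of $z_i$ in $L'$. For an anchor, let $z_i'=z_i$. Keep the linear term of the partial network, and add $M\sum_i\langle c,z_i'\rangle$ for a large constant $M$.

First let $\zeta=0$. The block of $R$ on the original users is then that of the partial network. By symmetry among the anchors, $R_{ij}\le1/((1-\beta)\nu n)$ when $i$ is original and $j$ is an anchor. Together with the row sums of $R$, this bounds all quadratic terms involving the $z_i'$ by $\Lambda\sum_i\|z_i'\|$, where $\Lambda=2\operatorname{diam}(K)/(1-\beta)$. By (5),

$$M\langle c,z_i'\rangle+\Lambda\|z_i'\|\le\frac{\Lambda^2}{2M}.$$

Setting all $z_i'=0$ recovers the partial network. So the new optimum exceeds the old one by at least $0$ and at most $(\nu+1)n\Lambda^2/(2M)$. Passing to $\zeta>0$ changes it by $O(\zeta N)$, by (10). Both errors can be made arbitrarily small multiples of $N$.

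*Rational data.* Substituting $z_i=v_i-c$ adds $\sum_j(R_{ij}+R_{ji})c$ to $b_i$ and changes the objective by an explicit constant. Only finitely many real numbers, independent of $H$, occur in $c$ and in the previous linear terms. Replace them by fixed rational approximations. Since $\sum_{ij}R_{ij}=O(N)$, the error is again an arbitrarily small multiple of $N$. We then compute the rational inherent interests that produce this $b$.

Fix all constants so that the errors in this subsection total at most $c_2\varepsilon_0N/4$. The final instance has $\sum_i\|b_i\|=O(N)$, so $G^*-G_*\le c_3N$ for a constant $c_3$. Set $\varepsilon=c_2\varepsilon_0/(4c_3)$. An estimate of $G^*$ within $\varepsilon(G^*-G_*)$ determines $\operatorname{mc}(H)$ within $3\varepsilon_0N/4$. The remaining margin allows $c_1$ and $c_2$ to be replaced by rationals. □

## 6. SPECIAL CASES

**Uniform Aversion with Bounded Influence.** The condition $\kappa>1/\beta^2$ in Theorem 2 is sharp.

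**THEOREM 3.** *Under uniform aversion dominance, if $\beta>0$ and every total influence is at most $1/\beta^2$, then $G$ is concave.*

PROOF. The squared spectral norm of a nonnegative matrix is at most its largest row sum times its largest column sum. So $\|B\|_2\le1$. The quadratic part of $G$ is a positive multiple of (8), which is then nonpositive. □

In this regime, convex programming solves the problem to any accuracy for the ball or for an explicitly listed catalog. The regime includes all doubly stochastic networks.

Some condition of this kind must be added to the convexity statement in [10, Section 4.3]. For a simple counterexample, let $r$ users follow a single hub, and let the hub follow everyone uniformly. Put $u=1$ on those users and $u=\sqrt r$ on the hub. Then (8) is at least $\beta r^{3/2}-2r$, which is positive for $r>4/\beta^2$.

**Finite Catalogs.** Distinct unit vectors are extreme points of their convex hull. So every two-item catalog is a box, and Theorem 2 applies to every finite catalog whose size is not a power of two.

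**One Feature.** For $d=1$ the unit ball is a box, so Theorem 1 applies to the formulation of [10] itself. The SDP is not exact there. Take two users with $P_{ij}=\beta=\alpha_i=\gamma_i=1/2$ and mean inherent interests $1$ and $-1$. Then

$$G=\tfrac38(v_1^2+v_2^2)+\tfrac14(v_1v_2+v_1-v_2),$$

and $G^*=1$. In the SDP, represent the homogenizing variable, $v_1$, and $v_2$ by planar unit vectors at angles $0$, $\pi/3$, and $2\pi/3$. This solution has value $9/8$.

**Attraction Only.** Aversion is needed for the boundary to fall exactly at boxes. Suppose that all $s_i\ge0$ and that $C=\{c_1,c_2,c_3\}$ with $\langle c_2-c_1,c_3-c_2\rangle\ge0$. The welfare is convex in each $v_i$, so some optimum assigns a single item to each user. Write $v_i=c_1+x_i(c_2-c_1)+y_i(c_3-c_2)$ with bits $x_i\ge y_i$. Every product of bits then has a nonnegative coefficient, and a minimum cut finds the optimum [13]. Under aversion, the same catalog is hard by Theorem 2.

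## 7. CONCLUSIONS

For fixed rational $\beta\in(0,1)$ and rational catalog data, and unless P = NP, the steady-state recommendation problem has an approximation scheme exactly when the catalog is the vertex set of a box. For a box, the features separate, and sorting interests handles attraction and aversion together. For any other catalog, aversive users can transform an interest until its sign is reversed, which suffices to encode cuts.

Three questions remain open. The hardness constant in Theorem 2 comes from compactness, and we do not estimate it. The hard networks are directed and weighted, so the boundary for undirected networks with the degree-based weights common in influence models [7, 10] is not determined here. Finally, we do not know whether box catalogs can be optimized exactly in polynomial time.

## 8. REFERENCES

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

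[2] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175, 2019.

[3] S. Burer, K. Natarajan, and R. Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996, revised 2026.

[4] J. Dhaene, M. Denuit, M. J. Goovaerts, R. Kaas, and D. Vyncke. The concept of comonotonicity in actuarial science and finance: theory. *Insurance: Mathematics and Economics*, 31, 2002.

[5] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 25(10), 2003.

[6] J. Kallaugher, O. Parekh, K. Thompson, Y. Wang, and J. Yirka. Complexity classification of product state problems for local Hamiltonians. arXiv:2401.06725, 2024.

[7] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

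[8] J. Kempe, A. Kitaev, and O. Regev. The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, 35(5), 2006.

[9] S. Khot and A. Naor. Approximate kernel clustering. *Mathematika*, 55, 2009.

[10] W. Lu, S. Ioannidis, S. Bhagat, and L. V. S. Lakshmanan. Optimal recommendations under attraction, aversion, and social influence. In *KDD*, pages 811–820, 2014.

[11] S. Mariano and P. Frasca. Pathological regimes of closed-loop recommendation systems over social networks. arXiv:2607.05010, 2026.

[12] H. Nishimura and E. A. Ok. Solvability of variational inequalities on Hilbert lattices. *Mathematics of Operations Research*, 37(4), 2012.

[13] J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5, 1975.

[14] S. Piddock. Quantum Max-Cut is NP-hard to approximate. arXiv:2510.07995, 2025.

[15] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

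[16] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.

[17] Y. Ye. Approximating quadratic programming with bound and quadratic constraints. *Mathematical Programming*, 84(2):219–226, 1999.

[18] S. Zhang. Quadratic maximization and semidefinite relaxation. *Mathematical Programming*, 87(3):453–465, 2000.
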